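# Enumerating Explanations for Monotonic Classifiers in Polynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The formal explanations of a black-box monotonic classifier can be enumerated with few calls to the classifier. The known methods do so by storing every explanation already found, and so they can require exponential memory. This paper shows that the stored list can be eliminated. For a classifier with $N$ features, a deterministic algorithm lists all abductive and contrastive explanations, without repetition, in $O(N^2)$ bits of memory. It produces the first $m$ of them in time $(Nm)^{O(\log m/\log\log m)}$. More generally, it solves the joint generation problem for any monotone predicate on an integer box in polynomial space and incremental quasi-polynomial time. The paper also proves, unconditionally, that memory cannot be saved for free. On instances with at most $M$ explanations, any randomized enumerator with $S$ bits can be forced to make almost $M^2/S$ calls. Hence polynomial delay requires almost as much memory as storing all explanations.

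## 1 Introduction

Monotonicity is one of the few properties that allow a black-box classifier to be explained rigorously. Marques-Silva et al. (2021) showed that, for a monotonic classifier with $N$ features, $O(N)$ calls yield one abductive explanation (AXp) or one contrastive explanation (CXp). One explanation is often not enough, e.g. when asking whether a sensitive feature occurs in any of them. The same work therefore gives an enumeration algorithm. It makes $O(N)$ calls per explanation, and it is guided by a SAT solver whose formula gains one clause per explanation.

Two costs limit that algorithm. The first is the SAT solver, which can be replaced by the duality test of Fredman and Khachiyan (1996). The resulting method, known as *joint generation* (Bioch and Ibaraki, 1995; Gurvich and Khachiyan, 1999), runs in incremental quasi-polynomial time. The second cost is memory. Joint generation, like its counterparts in data mining (Gunopulos et al., 2003) and in infeasibility analysis (Liffiton et al., 2016), finds the next solution by inspecting all the earlier ones. Polynomial-space algorithms are known when one of the two families is given as input (Tamaki, 2000; Elbassioni, 2008). For a black box neither family is given, and both can be exponentially large.

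This paper addresses the second cost.

First, it shows that joint generation is possible in polynomial space. An output of $K$ bits is produced in time $K^{O(\log K/\log\log K)}$, a bound of the same form as that of Fredman and Khachiyan. To our knowledge, no polynomial-space algorithm with quasi-polynomial time in the output size was known for this problem. The result holds for any monotone predicate on an integer box, and so it carries over to other problems solved by joint generation, including the enumeration of minimal integer solutions of monotone linear systems.

Second, the paper proves a tradeoff between memory and classifier calls, for all randomized algorithms and without complexity assumptions. It implies that the memory used by the algorithm of Marques-Silva et al. is nearly optimal among algorithms with polynomial delay, and that polynomial space can force exponential delay.

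Section 2 fixes the notation. Section 3 presents the algorithm and the lower bound, and relates them to earlier work. Section 4 concludes.

## 2 Preliminaries

**Monotonic classifiers.** A classifier $\kappa$ has features $\mathcal F=\{1,\dots,N\}$, each with a bounded ordered domain, and a totally ordered set of classes. Points are compared coordinatewise. The classifier is *monotonic* if $\mathbf x\le\mathbf x'$ implies $\kappa(\mathbf x)\le\kappa(\mathbf x')$. It is accessed only by evaluating it at chosen points.

**Abductive and contrastive explanations.** Fix an instance $\mathbf v$. A set $\mathcal X\subseteq\mathcal F$ is *sufficient* if every point that agrees with $\mathbf v$ on $\mathcal X$ has class $\kappa(\mathbf v)$. An AXp is a minimal sufficient set. A CXp is a minimal set whose complement is not sufficient (Shih et al., 2018; Ignatiev et al., 2020).

For $y\in\{0,1\}^N$, let $f(y)=1$ iff $\{i:y_i=1\}$ is sufficient. The predicate $f$ is monotone. Its minimal true points represent the AXp's, and the zeros of its maximal false points form the CXp's. If $\kappa$ is monotonic, then $f(y)$ is evaluated with two calls: set all the other features to their least values, then to their greatest values, and compare the two predictions (Marques-Silva et al., 2021).

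**Example 1 (Running example).** A loan is granted to an applicant who has a salary and a clean record, or collateral and a guarantor. Thus $\kappa(\mathbf x)=(x_1\wedge x_2)\vee(x_3\wedge x_4)$. For $\mathbf v=1111$ we have $f=\kappa$. The AXp's are $\{1,2\}$ and $\{3,4\}$. The CXp's are $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$.

**Boxes and extreme points.** We work with an arbitrary monotone predicate $f$ on
$$G=\{0,\dots,r_1\}\times\dots\times\{0,\dots,r_N\},\qquad r_i\ge1.$$
A point takes $L=\sum_i\lceil\log(r_i+1)\rceil$ bits, with logarithms in base 2. For explanations, $L=N$.

A *box* is a set $Q=[l,u]=\{y\in G:l\le y\le u\}$, with bottom $l$ and top $u$. An *extreme point* of $Q$ is a point that is minimal among the true points of $Q$, or maximal among its false points. An extreme point of $Q$ is also extreme in every smaller box that contains it.

For $y\in Q$, the point $\mathrm{ext}_Q(y)$ is computed as follows. Query $f(y)$. If $y$ is true, lower coordinates $1,\dots,N$ in turn, each as far as $Q$ allows while the point stays true. If $y$ is false, raise them in the same way while it stays false. With binary search this takes $O(L)$ queries and $O(L)$ bits. The result is extreme in $Q$, and it equals $y$ iff $y$ is extreme in $Q$.

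**Cost model.** A query to $f$ takes one step. The output is write-only. Neither the output nor the memory used to evaluate $f$ counts as working space.

## 3 Enumeration with Bounded Memory

This section describes two algorithms and a lower bound. The first algorithm tries to list the extreme points of a box within a given budget, and it may fail. The second runs the first with growing budgets and removes repetitions.

The test of Fredman and Khachiyan decomposes a problem according to how often a coordinate occurs in the two lists of extreme points. Without the lists, these frequencies are unknown. Our algorithm starts by assuming that they are all small, in which case only very small subproblems arise. When one of these subproblems exceeds its budget, the failure proves that a particular frequency is large. After $O(L)$ failures, enough is known to split the box into two parts that both need a smaller budget.

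### 3.1 Listing the Extreme Points of a Box

**Growing a box from a point.** Fix $Q=[l,u]$ and $z\in Q$. We define boxes
$$\{z\}=Q^0\subseteq Q^1\subseteq\dots\subseteq Q^{2N}=Q.$$
For $i\in\mathcal F$, the *upward* step $j=i$ moves the upper bound of coordinate $i$ from $z_i$ to $u_i$. The *downward* step $j=N+i$ moves its lower bound from $z_i$ to $l_i$. The map $\pi_j:Q^j\to Q^{j-1}$ fixes the points of $Q^{j-1}$, and resets coordinate $i$ of every other point to $z_i$.

The tree $\mathcal T(Q,z)$ has a node $(j,y)$, at level $j$, for each extreme point $y$ of $Q^j$. Its root is $(0,z)$. The parent of $(j,y)$ is $(j-1,\mathrm{ext}_{Q^{j-1}}(\pi_j(y)))$. The nodes at level $2N$ are the extreme points of $Q$.

Consider a node $(j-1,p)$, where step $j$ acts on coordinate $i$. Its *branch box* is
$$R=\begin{cases}\{y\in Q^j: y_i>z_i,\ \pi_j(y)\le p\}&\text{if step $j$ is upward and $p$ is false,}\\ \{y\in Q^j: y_i<z_i,\ \pi_j(y)\ge p\}&\text{if step $j$ is downward and $p$ is true,}\\ \emptyset&\text{otherwise.}\end{cases}$$
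If $R$ is nonempty, then it is a box and $p_i=z_i$.

**Proposition 1.** *If $(j,y)$ is a child of $(j-1,p)$, then $y=p$ or $y$ is an extreme point of $R$.*

*Proof.* If $y\in Q^{j-1}$, then $y$ is extreme in $Q^{j-1}$, and so $y=p$. Otherwise, suppose that the step is upward. Then $\pi_j(y)$ lies strictly below $y$. It is false, because $y$ is either false or a minimal true point. Hence $p$ is false and $p\ge\pi_j(y)$. Thus $y\in R\subseteq Q^j$, and $y$ is extreme in $R$. Downward steps are symmetric. ∎

**Example 2.** Table 1 shows the tree for Example 1, with $Q=\{0,1\}^4$ and $z=0000$. The downward steps change nothing. The point $0011$ is extreme in two branch boxes, but it is a child only of $1010$.

| Step | Parent | Branch box | Children |
|---|---|---|---|
| 1 | `0000` | `1000` | `1000` |
| 2 | `1000` | `*100` | `0100`, `1000`, `1100` |
| 3 | `0100` | `0*10` | `0110` |
| 3 | `1000` | `*010` | `1010` |
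| 3 | `1100` | empty | `1100` |
| 4 | `0110` | `0**1` | `0101`, `0110` |
| 4 | `1010` | `*0*1` | `0011`, `1001`, `1010` |
| 4 | `1100` | empty | `1100` |

*Table 1: The tree for the running example.*

**The procedure List.** Algorithm 1 takes a box and an integer budget $\beta\ge0$. It uses a parameter $0<\varepsilon\le1/2$, which stays fixed throughout the recursion. It *emits* points to its caller, and then returns success or failure. The emitted points may repeat, and they need not be extreme.

```
Algorithm 1: List(Q = [l,u], β)
 1  if f(l) = f(u): emit l and u, and return success
 2  if β = 0: return failure
 3  (c,d) ← (l,u)
 4  while c ≤ d:
 5      z ← ⌊(c+d)/2⌋
 6      traverse T(Q,z), calling List(R, ⌊εβ⌋) on branch boxes and
        emitting the points at level 2N, until one of these occurs:
 7        the traversal ends:                       return success
 8        over (2N+1)(β+1) nodes have been visited: return failure
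 9        a call fails in the upward step on i:     c_i ← z_i + 1
10        a call fails in the downward step on i:   d_i ← z_i − 1
11  let i be the coordinate with c_i = d_i + 1
12  run List(Q ∩ {y_i < c_i}, ⌊(1−ε)β⌋) and List(Q ∩ {y_i > d_i}, ⌊(1−ε)β⌋),
    passing on the points they emit
13  return success if both calls succeed, and failure otherwise
```

The traversal in line 6 is depth-first, and it starts by querying $z$. It stores only the current node $(j-1,p)$ and the child, if any, from which it has just returned. To find the next child, it runs List on the branch box from scratch, unless that box is empty. It tests whether $p$ and each emitted point is a child, which takes two computations of ext. It retains only the lexicographically least child that follows the previous one. If there is none, it moves to the parent, which it recomputes. Consequently, every visited point has been queried, and the number of calls is at most twice the number of visited nodes.

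Lines 9 and 10 at least halve the number of integers in one interval $[c_i,d_i]$, so the loop runs at most $2L$ times. Line 9 is reached only if $z_i<u_i$, and line 10 only if $z_i>l_i$. Hence $c_i\le u_i$ and $d_i\ge l_i$ throughout, and the two boxes in line 12 are nonempty and partition $Q$.

Success is reliable for any budget.

**Proposition 2.** *If $\mathrm{List}(Q,\beta)$ succeeds, then it has emitted every extreme point of $Q$.*

*Proof.* We use induction on $\beta$. In line 1, $f$ is constant on $Q$, and the only extreme point is $l$ or $u$. In line 7, all calls of the last traversal have succeeded. By Proposition 1, that traversal has visited the whole tree. In line 13, each extreme point of $Q$ is extreme in the part that contains it. ∎

The next result shows that the procedure can fail only after its queries have exposed many extreme points. Let $\mathcal A$ be a set of true points of $G$, and $\mathcal B$ a set of false points. We say that they *cover* a call if every true point queried during the call lies above a member of $\mathcal A$, and every false one lies below a member of $\mathcal B$. Queries of recursive calls are included. For a box $Q=[l,u]$, let
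$$a(Q)=|\{A\in\mathcal A:A\le u\}|,\qquad b(Q)=|\{B\in\mathcal B:B\ge l\}|,\qquad \mathrm{vol}(Q)=a(Q)\,b(Q).$$
Neither $a$ nor $b$ increases when the box shrinks. These sets are used only in the analysis.

**Proposition 3.** *If $\mathcal A$ and $\mathcal B$ cover the call $\mathrm{List}(Q,\beta)$ and $\mathrm{vol}(Q)\le\beta$, then the call succeeds.*

*Proof.* We use induction on $\beta$. Assume that line 1 does not return. Then $l$ is false and $u$ is true, and both have been queried. Thus $a(Q),b(Q)\ge1$, and line 2 does not return either.

*Line 8 is never reached.* Let $(j,y)$ be a visited node with $y$ true, and take $A\in\mathcal A$ with $A\le y$. The coordinatewise maximum of $A$ and the bottom of $Q^j$ is a true point of $Q^j$ below $y$. By minimality it equals $y$, and so $A$ determines $y$. Hence each level has at most $a(Q)$ visited true nodes and, symmetrically, at most $b(Q)$ visited false nodes. Finally, $a(Q)+b(Q)\le\mathrm{vol}(Q)+1\le\beta+1$.

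*Each failure certifies a box of smaller volume.* Suppose that the call on the branch box $R$ of $(j-1,p)$ fails in the upward step on $i$. Volumes are integers, so induction gives
$$a(R)\,b(R)>\varepsilon\beta\ge\varepsilon\,a(Q)\,b(Q).$$
Since $b(R)\le b(Q)$, we get $a(R)>\varepsilon\,a(Q)$. Any $A$ counted by $a(R)$ has $A_k\le p_k$ for all $k\ne i$. As $A$ is true and $p$ is false, it must have $A_i>p_i=z_i$. Therefore
$$a(Q\cap\{y_i\le z_i\})\le a(Q)-a(R)<(1-\varepsilon)\,a(Q),$$
and $Q\cap\{y_i\le z_i\}$ has volume at most $(1-\varepsilon)\beta$. For a downward step, the same argument with $a$ and $b$ exchanged gives this bound for $Q\cap\{y_i\ge z_i\}$.

The loop thus maintains the following invariant. For every $i$, each of $Q\cap\{y_i<c_i\}$ and $Q\cap\{y_i>d_i\}$ is empty or has volume at most $\lfloor(1-\varepsilon)\beta\rfloor$. If line 12 is reached, then both calls succeed by induction. Otherwise the procedure returns success in line 7. ∎

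**Complexity.** We choose $\varepsilon$ so that calls on branch boxes, which are numerous, cannot be nested deeply.

**Proposition 4.** *Let $2\le t\le2L$ and $\varepsilon=1/\lceil\sqrt t\,\rceil$. Then $\mathrm{List}(G,2^t)$ takes time $(L2^t)^{O(t/\log t)}$ and uses $O(Lt^{3/2})$ bits. If $G=\{0,1\}^N$, it uses $O(N^2)$ bits.*

*Proof.* An invocation makes at most $P=O(L^22^t)$ calls on branch boxes, and at most two calls in line 12. Only invocations with a positive budget make calls. Every call multiplies the budget by at most $1-\varepsilon$, and a call on a branch box multiplies it by at most $\varepsilon$. A path in the recursion therefore has at most $D=t/\varepsilon+1$ calls, of which at most $t/\log(1/\varepsilon)+1$ are on branch boxes. Counting paths, the number of invocations is at most
$$3^{D+1}P^{\,t/\log(1/\varepsilon)+1}=(L2^t)^{O(t/\log t)}.$$
Each invocation originates $(L2^t)^{O(1)}$ emitted points. Each of these is tested only by the nearest enclosing traversal. The remaining work of an invocation is also $(L2^t)^{O(1)}$. This proves the time bound.

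An invocation stores a constant number of points and counters, in $O(L)$ bits. Testing an emitted point involves no recursion, and a call ends before the traversal moves on. Hence the invocations alive at any moment form a single path, of length $O(t^{3/2})$. If $G=\{0,1\}^N$, each call fixes at least one more coordinate, and the path has length at most $N$. ∎

### 3.2 Enumerating Explanations

Let Search denote the following deterministic process. In rounds $t=2,3,\dots$, it runs $\mathrm{List}(G,2^t)$ with $\varepsilon=1/\lceil\sqrt t\,\rceil$, and it stops after the first success. Let $y^1,y^2,\dots$ be the points that Search queries. Algorithm 2 extracts the output from these queries. The queries it makes to compute $\mathrm{ext}_G$ in lines 2 and 3 are not part of the sequence.

```
Algorithm 2: Enumeration of extreme points
 1  run Search, and pause it after each query y^s to do the following:
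 2      e ← ext_G(y^s)
 3      run a second copy of Search, comparing e with ext_G(y^r) for all r < s
 4      if no match is found: print e
```

No point is printed twice, and every printed point is extreme. Every emitted point has been queried. By Proposition 2, all extreme points have thus been printed when Search stops.

Suppose that round $t$ fails. Let $\mathcal A$ and $\mathcal B$ be the true and the false points printed by its end. They cover the round, and so Proposition 3 gives $|\mathcal A||\mathcal B|>2^t$. In particular, more than $2^{t/2}$ points have been printed. Since $|G|\le2^L$, Search stops by round $2L$. Moreover, by the end of round $\lceil2\log m\rceil$, the algorithm has printed $m$ points or halted.

The replay in line 3 squares the running time, up to a factor $L^{O(1)}$. It needs a second copy of the memory of Search and two counters. By Proposition 4, the counters have $O(Lt)$ bits. This proves the main result.

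**Theorem 1.** *For every monotone $f:G\to\{0,1\}$, Algorithm 2 prints each minimal true point and each maximal false point exactly once. For every $m\ge4$, it has printed $m$ points or halted within time*
$$(Lm)^{O(\log m/\log\log m)}.$$
*It uses $O(L^{5/2})$ bits, and $O(N^2)$ bits if $G=\{0,1\}^N$.*

**Corollary 1.** *The AXp's and CXp's of a prediction of a black-box monotonic classifier can be jointly enumerated in $O(N^2)$ bits, with the first $m$ produced in time $(Nm)^{O(\log m/\log\log m)}$.*

The same holds for any classifier with an oracle for sufficiency. It also holds for the minimal unsatisfiable and maximal satisfiable subsets of a formula, given a satisfiability oracle.

**Enumerating one family.** In many applications only the minimal true points are wanted. Call $f$ *uniformly $g$-dual-bounded*, for an integer $g\ge1$, if the following holds for every nonempty set $\mathcal X$ of minimal true points: at most $g|\mathcal X|$ maximal false points of $f$ are maximal among the points that lie above no member of $\mathcal X$.

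**Corollary 2.** *The minimal true points of a uniformly $g$-dual-bounded predicate can be enumerated without repetition in $O(L^{5/2})$ bits. The first $m$ are produced within the time bound of Theorem 1 for $(g+1)m$ points.*

*Proof.* Assume that $f$ has a true point. After each false point $p$ printed by Algorithm 2, insert $\mathrm{ext}_G(p')$ into the stream, for each $p'\in G$ obtained by increasing one coordinate of $p$ by one. Each such $p'$ is true. Let $\mathcal X$ be the set of true points in the stream so far. Every false point processed so far is then maximal among the points that lie above no member of $\mathcal X$. There are thus at most $g|\mathcal X|$ of them, and $(g+1)m$ outputs of Algorithm 2 force $|\mathcal X|\ge m$. Discard the false points, and remove repetitions with one more replay. ∎

Boros et al. (2002) proved that the predicate $Ay\ge b$, for a nonnegative matrix $A$ with $r$ rows, is uniformly $rN$-dual-bounded. Hence the minimal integer solutions of such a system can be enumerated in polynomial space and incremental quasi-polynomial time.

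### 3.3 The Memory Needed for Polynomial Delay

The algorithm of Marques-Silva et al. lists $M$ explanations with $O(NM)$ calls, and it stores $O(NM)$ bits between calls. We now show that a polynomial saving in memory forces a polynomial increase in the number of calls.

An *$S$-bit enumerator* keeps at most $S$ bits from one classifier call to the next. It is otherwise unrestricted. It may be non-uniform, know how many calls it has made, reread its random bits, and perform any computation between calls, including SAT solving. It *succeeds* if it prints all AXp's and CXp's and nothing else. Repetitions are allowed.

**Theorem 2.** *Fix $0\le\sigma<1$ and $\eta>0$. For infinitely many $N$ there are a number $M=2^{\Theta(N)}$ and a family of monotonic classifiers on $\{0,1\}^N$ with the following properties.*

1. *For each classifier, the instance $(1,\dots,1)$ has at most $M$ AXp's and CXp's in total.*
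2. *If an $M^\sigma$-bit enumerator succeeds within $T$ calls with probability at least $1/2$ on every classifier of the family, then $T\ge M^{2-\sigma-\eta}$.*

(See the appendix for the proof.) The classifiers hide many keys, each of which can be found only by exhaustive search. Many CXp's display several keys at once, and a set of keys small enough to be remembered accounts for few of these CXp's. The same keys must therefore be searched for many times.

Two consequences follow. For every $\sigma<1$, no enumerator achieves $N^{O(1)}$ calls per explanation, even on average, with $M^\sigma$ bits. With polynomial memory, the average delay can be forced to be $M^{1-\delta}=2^{\Omega(N)}$ calls, for any fixed $0<\delta<1$.

### 3.4 Related Work

The reduction from joint generation to duality testing is due to Bioch and Ibaraki (1995) and to Gurvich and Khachiyan (1999). Boros et al. (2002) extended it to integer boxes. Duality can be tested in squared logarithmic space (Gottlob, 2013), and a recent preprint gives a test running in time $K^{O(\sqrt{\log K/\log\log K})}$ on inputs of size $K$ (arXiv:2612.11633). These tests do not by themselves reduce the memory of the reduction, because their input is the list of earlier outputs. The results closest to Theorem 1 are those of Tamaki (2000) and Elbassioni (2008). They list the minimal transversals of an explicit hypergraph in quasi-polynomial time and in space polynomial in that hypergraph. In our setting, the hypergraph is the family of all CXp's.

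Algorithm 1 combines several known ideas. The volume, and the distinction between rare and frequent coordinates, come from Fredman and Khachiyan (1996). Growing solutions one coordinate at a time goes back to Lawler et al. (1980), and traversal by recomputing parents is the reverse search of Avis and Fukuda (1996). Recursion with a budget that may be exceeded appears in Ehrenfeucht and Haussler (1989). Removing repetitions by replay is folklore; see Capelli and Strozecki (2019) for space in enumeration generally. The new element is that failed calls replace the frequency counts, so that the lists occur only in the analysis.

The proof of Theorem 2 follows the method of Borodin and Cook (1982), with a reuse argument in the spirit of Hong and Kung (1981). Each key is hidden with a gadget of the kind used by Angluin (1988) for membership queries.

## 4 Conclusions & Discussion

This paper shows that the explanations of a black-box monotonic classifier can be enumerated in incremental quasi-polynomial time without being stored, and that the same is true of joint generation in general. It also shows that polynomial delay requires memory almost linear in the number of explanations.

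The two bounds do not meet. In polynomial space, the worst-case number of calls lies between $M^{2-o(1)}$ and $(NM)^{O(\log M/\log\log M)}$, and we do not know whether polynomially many calls suffice. Nor does Theorem 1 reach the running time that the recent duality test gives with unbounded memory. The contribution is theoretical, and no experiments are reported. When the explanations fit in memory, the recomputation in Algorithm 2 is unlikely to pay off. Finally, Theorem 2 concerns black-box access, and it does not constrain algorithms that can inspect the classifier.

## A Appendix

*Proof of Theorem 2.* The notation is independent of Sections 3.1 and 3.2. We write $[n]=\{1,\dots,n\}$ and identify Boolean points with sets of features.

**Parameters.** Fix an integer $g>\max\{6/\eta,\ 4/(1-\sigma)\}$. Let $r$ be the integer with $\sigma g+2<r\le\sigma g+3$, so that $3\le r<g$. Put $k=3g$ and $q=2^{2kg}$. These are constants. For a large integer $t$, let
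$$n=rt,\qquad n'=(g-r)t,\qquad h=q^{n},\qquad W=q^{n'},$$
$$H=hW=q^{gt},\qquad K=q^{(r-1)t},\qquad M=q^{(g+1)t}.$$

**Items and edges.** An *item* is a pair $(s,u)\in[k]\times[q]^n$, and $s$ is its block. An *edge* consists of one item from each block. We fix $H$ distinct edges such that

$$\text{no set of at most $K$ items contains $K$ of these edges.}\tag{1}$$

To see that this is possible, draw $H$ edges independently and uniformly. An edge lies inside a given set of $K$ items with probability at most $(K/h)^k=H^{-3}$. Hence (1) fails with probability at most $(kh)^KH^KH^{-3K}\le(k/H)^K$. Two edges coincide with probability at most $H^2/h^k\le1/H$. Both bounds tend to zero. From now on, "edge" means one of the $H$ chosen edges.

**The classifiers.** Each block $s$ has an *address feature* for each pair in $[n]\times[q]$, and a *key feature* for each pair in $[n']\times[q]$. Thus $N=kqgt$ and $M=2^{\Theta(N)}$. An item $(s,u)$ is identified with the $n$ address features $(j,u_j)$ of block $s$, and an edge with the union of its items. Similarly, a *string* $w\in[q]^{n'}$ in block $s$ is identified with $n'$ key features of that block.

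Let $\tau$ assign to each item a string, called its *key*. Define $\kappa_\tau(X)=1$ iff one of the following holds:

- (a) the address features of $X$ are not contained in any edge;
- (b) for some item $(s,u)$, the set $X$ contains that item and a string of block $s$ other than $\tau(s,u)$.

Both conditions are preserved by supersets, and so $\kappa_\tau$ is monotonic. The set of all features satisfies (a). Hence the AXp's of $(1,\dots,1)$ are the minimal true sets, and its CXp's are the complements of the maximal false sets. We represent each CXp by that false set.

**Counting explanations.** The edges have at most $H2^{kn}\le Hq^{t/2}$ subsets in total. A minimal true set is such a subset together with one more feature, or an item together with one string. There are thus at most $Hq^{t/2}N+kH$ AXp's.

In a maximal false set, the address features form a subset of an edge, which contains at most one item of each block. If it contains no item of block $s$, then all key features of that block are present. If it contains $(s,u)$, then the key features present in block $s$ are either exactly $\tau(s,u)$, or all those outside one position $j\in[n']$. There are thus at most $Hq^{t/2}(n'+1)^k$ CXp's. For large $t$, the total is at most $Hq^t=M$. This proves part 1.

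**Special explanations.** A *claim* is a set consisting of an edge and one string in each block. It is *correct* if each string is the key of the corresponding item. A correct claim is false. Adding an address feature makes it satisfy (a), and adding a key feature makes it satisfy (b). The $H$ correct claims therefore represent CXp's. An incorrect claim is true but not minimal. A successful run must print all correct claims and no incorrect one.

**Finding keys.** Choose the keys independently and uniformly. A *test* asks whether a given item has a given key. A call to $\kappa_\tau$ can be simulated with at most $k$ tests. Indeed, (a) does not depend on $\tau$. If (a) fails, then $X$ contains at most one item of each block, and the key of that item matters only if $X$ contains exactly one string of the block.

We use the following fact.

$$\text{With at most $KW/64$ adaptive tests, $K$ distinct items test positive with probability at most $2^{-K}$.}\tag{2}$$

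To prove it, call a test *early* if its item has previously had fewer than $W/2$ tests, none of them positive. Given all previous answers, the key of that item is uniform on more than $W/2$ strings. An early test is thus positive with conditional probability at most $2/W$. At most $K/32$ items receive $W/2$ tests or more. So the event in (2) requires at least $K/2$ positive early tests, and its probability is at most
$$\binom{KW/64}{K/2}\Big(\frac2W\Big)^{K/2}\le\Big(\frac e{16}\Big)^{K/2}\le2^{-K}.$$

**Cutting the run into segments.** Let $\Lambda=\lfloor KW/(128k)\rfloor$. Suppose that an enumerator with $S\le M^\sigma$ bits succeeds with probability at least $1/2$ within $(H/K-1)\Lambda$ calls. By averaging, fix its random bits so that it does so with probability at least $1/2$ over $\tau$.

Cut the run into at most $H/K$ segments of at most $\Lambda$ calls each. In a successful run, some segment prints at least $K$ distinct claims, and all the claims it prints are correct. By (1), these claims involve more than $K$ items.

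Fix the index of a segment and a memory state at its start. Together they define a decision tree that does not depend on $\tau$. Simulate its calls by tests. For the first $K$ distinct items that occur in its printed claims, add one test of the claimed key. For large $t$, this uses at most $k\Lambda+K\le KW/64$ tests. By (2), the probability that the tree prints at least $K$ distinct claims, and no incorrect one, is at most $2^{-K}$.

A union bound over indices and states shows that the success probability is at most $(H/K)\,2^{S-K}$. We have $S\le q^{(\sigma g+1)t}$ and $r-1>\sigma g+1$, so $S=o(K)$. The bound therefore tends to zero, which is a contradiction.

It follows that
$$T>(H/K-1)\Lambda=\Omega(HW)=\Omega\big(q^{(2g-r)t}\big).$$
Finally, $2g-r\ge(2-\sigma)g-3$, whereas $\eta g>6$ gives $(g+1)(2-\sigma-\eta)<(2-\sigma)g-4$. Hence $T\ge M^{2-\sigma-\eta}$ for large $t$. ∎
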